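\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{problem}[thm]{Problem}
\newtheorem{defn}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\Rel}{Rel}
\DeclareMathOperator{\spn}{span}

\title{The Polytopes on Which Quadratic Certificates\\
for Matrix Inequalities Are Exact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen and Lall showed that an affine matrix function which is positive
semidefinite on a square agrees at the vertices with a quadratic matrix sum
of squares. We find all polytopes with this property. They are the 2-level
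polytopes whose face lattice has neither a triangular prism nor a 3-cube as
an interval, or equivalently the 2-level polytopes whose toric ideal is a
complete intersection. On every other polytope, and in particular on every
polytope of dimension $m\geq1$ with more than $2m$ vertices, there is a
$2\times2$ counterexample.
\end{abstract}

\section{Introduction}

This paper answers the following question.

\begin{problem}\label{prob:main}
Let $\Delta\subset\R^m$ be a polytope of dimension $m\geq1$, and let
\[
 G(\delta)=H_0+\sum_{i=1}^m\delta_iH_i
\]
with real symmetric $n\times n$ coefficients. A \emph{quadratic certificate}
for $G$ is an affine map $F:\R^m\to\R^{q\times n}$, with $q$ arbitrary, such
that
\begin{equation}\label{eqn:cert}
 G(\delta)=F(\delta)^TF(\delta)
 \qquad\text{at every vertex $\delta$ of $\Delta$.}
\end{equation}
Call $\Delta$ \emph{$n$-exact} if every such $G$ that is positive
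semidefinite on $\Delta$ has a quadratic certificate. Which polytopes are
$n$-exact?
\end{problem}

By convexity, a certificate proves that $G\geq0$ on all of $\Delta$.
Inequalities of this kind are the constraints of robust semidefinite
programs. For example, with $H_i=-A_i^TP-PA_i$ the inequality says that
$x^TPx$ does not increase along $\dot x=(A_0+\sum_i\delta_iA_i)x$, for any
$\delta\in\Delta$. If $f_1,\dots,f_k$ span the polynomials of degree at most
two that vanish at the vertices, then~\eqref{eqn:cert} is equivalent to an
identity
\[
 G=S_0+\sum_{j=1}^k f_jS_j ,
\]
where $S_0$ is a quadratic matrix sum of squares and $S_1,\dots,S_k$ are
constant symmetric matrices. Finding one is a semidefinite program, the first
in a hierarchy of matrix sum-of-squares relaxations~\cite{SH,SL}.

For the cube one has $f_j=1-\delta_j^2$, and these are the certificates in the
set $\mathcal X_3$ of Chen and Lall~\cite{CL}. They showed that the resulting
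test is at least as strong as the matrix cube test of Ben-Tal and
Nemirovski~\cite{BN}. They reported a MAXCUT instance on five nodes for which
it is not tight, and they proved the following.

\begin{thm}[Chen and Lall]\label{thm:CL}
If $m\leq2$, the cube $[-1,1]^m$ is $n$-exact for every $n$.
\end{thm}

Two neighboring classification problems have been solved. The case $n=1$ of
Problem~\ref{prob:main} goes back to a question of Lov\'asz. Gouveia, Parrilo
and Thomas~\cite[Section~4]{GPT} proved that $\Delta$ is 1-exact if and only
if it is \emph{2-level}, meaning that the vertices outside any facet lie in
one hyperplane parallel to that facet. This class contains all cubes and the
stable set polytopes of all perfect graphs. For matrices, the linear test
of~\cite{BN} extends to arbitrary polytopes~\cite{HKM}. Fritz, Netzer and
Thom~\cite{FNT} proved that it is exact for all matrix sizes only on
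simplices, and Huber and Netzer~\cite{HN} proved that the failure is always
visible at size two. Theorem~\ref{thm:CL} shows that quadratic certificates
reach beyond simplices. To our knowledge, how far they reach has not been
determined for any $n\geq2$.

We solve Problem~\ref{prob:main} for every $n\geq2$, and the answer, given in
Theorem~\ref{thm:main}, does not depend on $n$. A 2-level polytope is exact
unless some interval of its face lattice is a triangular prism or a 3-cube.
The exact polytopes are generated from simplices by a single operation, the
one that turns a segment into a square. They are also precisely the 2-level
polytopes whose toric ideal is a complete intersection. It follows that an
exact polytope has at most $2m$ vertices, with equality only for affine images
of the $\ell_1$ ball. On every polytope with more vertices, some $2\times2$
inequality requires a sum of squares of degree at least four.

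The equivalence between the recursive construction and the complete
intersection property is essentially the 2-level case of Nakajima's
classification of normal toric complete intersections~\cite{Nak,DHZ}, and we
include a short proof of it. What is new is the equivalence of both with
exactness and with the absence of the two intervals.
Section~\ref{sec:cert} constructs the certificates and the two basic
counterexamples. Section~\ref{sec:class} shows that together they account for
every polytope, and Section~\ref{sec:examples} gives examples.

\section{Preliminaries}

We use standard facts on faces and vertex figures from~\cite{Zie}. A vertex
figure of a 2-level polytope need not be 2-level, so it is better to work with
cones.

A \emph{configuration} is a finite family $V$ of nonzero real vectors, with
repetitions allowed, that generates a pointed cone $C$. All linear maps are
defined on $\spn V$, whose dimension $r$ is the \emph{rank}. The configuration
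of a polytope consists of the vectors $(1,\delta)$, where $\delta$ is a vertex.
We name cones after their cross-sections, so a face of rank two is an edge and
a face of rank three is a polygon. The configuration $V$ is \emph{$n$-exact}
if, for each linear map $G$ into the symmetric $n\times n$ matrices with
$G\geq0$ on $V$, there is a linear map $F$ with $G(v)=F(v)^TF(v)$ for all
$v\in V$. For polytopes this agrees with Problem~\ref{prob:main}.

For a subfamily $A\subset V$ we write $\sum A$ for its sum and
$\one_A\in\R^V$ for its indicator vector. The space of \emph{relations} is
\[
 \Rel(V)=\Bigl\{\rho\in\R^V \Bigm| \sum_{v\in V}\rho_vv=0\Bigr\},
 \qquad \dim\Rel(V)=|V|-r .
\]
A member of $V$ is \emph{redundant} if it lies in the cone generated by the
others. An irredundant configuration consists of one vector on each extreme
ray. A \emph{minor} of $V$ is obtained by repeating the following operations:
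\begin{itemize}
\item deleting a redundant vector;
\item passing to the subfamily $V_E$ of vectors in a face $E$ of $C$;
\item when $V$ is irredundant and $v\in V$, passing to the family $V/v$ of
 images of the other vectors in $(\spn V)/\R v$.
\end{itemize}
The faces of $V/v$ are the images $H/v$ of the faces $H$ that contain $v$.
Thus the face lattice of a minor is an interval of the face lattice of $C$,
and every nontrivial interval is the face lattice of an irredundant minor.

\begin{defn}
A configuration $V$ is \emph{2-level} if each facet of $C$ is defined by a
linear functional that takes only the values 0 and 1 on $V$. The set of these
\emph{facet functionals} is $\cF=\cF(V)$. A vector $u\in\spn V$ is
\emph{binary} if $\ell(u)\in\{0,1\}$ for all $\ell\in\cF$, and it is a
\emph{center} if $\ell(u)=1$ for all $\ell\in\cF$.
\end{defn}

Since $C$ is pointed, $\cF$ spans the dual space, and there is at most one
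center. The facet functionals of $V_E$ are restrictions of members of $\cF$,
and those of $V/v$ are the members of $\cF$ that vanish at $v$. Hence minors
of 2-level configurations are 2-level.

\begin{lem}\label{lem:greedy}
In a 2-level configuration $V$, every binary vector is the sum of a subfamily
of $V$.
\end{lem}

\begin{proof}
Let $u\neq0$ be binary. Then $u\in C$, and the smallest face containing $u$
contains some $v\in V$. Every facet functional that vanishes at $u$ vanishes
at $v$, so $u-v$ is binary, and fewer facet functionals equal 1 on it. Repeat
until the remainder is zero. No member is used twice, because then
$\ell(u)\geq2$ for some $\ell\in\cF$.
\end{proof}

\begin{lem}\label{lem:ext}
Let $V_0$ be a configuration, let $B\subset V_0$ be nonempty, and put
$\mu=\sum B$. Let $V$ consist of $V_0$ and a nonempty family $A$ of further
vectors, and suppose that $\Rel(V)$ is spanned by $\Rel(V_0)$ and
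$\one_A-\one_B$. Then $V$ is a 2-level configuration if and only if $V_0$ is
2-level and $\mu$ is binary in $V_0$. In that case
\[
 \cF(V)=\{\ell_a\mid \ell\in\cF(V_0),\ a\in A\},
\]
where $\ell_a$ agrees with $\ell$ on $V_0$, equals $\ell(\mu)$ at $a$, and
vanishes on the rest of $A$.
\end{lem}

\begin{proof}
A functional on $\spn V$ consists of a functional $g$ on $\spn V_0$ and values
on $A$ that add up to $g(\mu)$. We can make it positive on all of $V$, so $V$
is a configuration. If it is nonnegative on $V$, then it is a convex
combination of the functionals $g_a$. For each $a$, the map $g\mapsto g_a$ is a
linear isomorphism from the dual cone of $V_0$ onto a face of the dual cone of
$V$. So the extreme rays of the latter are spanned by the $g_a$ with $g$
extreme, and the claims follow.
\end{proof}

\begin{defn}
When the equivalent conditions of Lemma~\ref{lem:ext} hold, $V$ is an
\emph{extension} of $V_0$. A configuration is \emph{constructible} if it is
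obtained from a linearly independent family by a sequence of extensions.
\end{defn}

For a polytope all vectors are distinct and have first coordinate 1, so
$|A|=|B|\geq2$ at each step. Up to affine isomorphism, the constructible
polytopes therefore arise from simplices by repeating this operation:
\begin{quote}
Choose $p\geq2$ vertices such that each facet misses at most one of them. Take
the convex hull of the polytope and a simplex with $p$ vertices, which has the
same centroid as the chosen vertices and spans $p-1$ new dimensions.
\end{quote}
The old and new points are all vertices of the result, since the facet
functionals map them to distinct $0/1$ vectors.

\section{Certificates and counterexamples}\label{sec:cert}

Our first result contains Theorem~\ref{thm:CL}, because the square is an
extension of one of its diagonals. The proof repeatedly places square roots in
orthogonal blocks, as in Naimark's dilation theorem.

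\begin{thm}\label{thm:suff}
A constructible configuration is $n$-exact for every $n$.
\end{thm}

\begin{proof}
Call two different members of $V$ \emph{exclusive} if no facet functional
equals 1 on both. Given $G\geq0$ on $V$, we construct by induction a linear
map $F$ such that
\begin{equation}\label{eqn:strong}
 F(v)^TF(v)=G(v)\ \text{ for all $v$},\qquad
 F(u)^TF(v)=0\ \text{ for all exclusive $u,v$}.
\end{equation}
If $V$ is linearly independent, let $F(v)$ be the block column with
$G(v)^{1/2}$ in position $v$ and zeros elsewhere.

Now let $V$ be an extension of $V_0$, with $A,B,\mu$ as in
Lemma~\ref{lem:ext} and $p=|A|$. Suppose that $F$ has $q$ rows and
satisfies~\eqref{eqn:strong} on $V_0$. Since $\mu$ is binary, the members of
$B$ are pairwise exclusive, so $U=F(\mu)$ satisfies $U^TU=G(\mu)$. For
$a\in A$ let $Y_a\in\R^{pn\times n}$ be the block column with $G(a)^{1/2}$ in
position $a$, and put $Y=\sum_aY_a$. Then $Y^TY=G(\mu)=U^TU$. Hence there is
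an isometry $J:\R^{pn}\to\R^q\oplus\R^{pn}$ with
\[
 J(Yx)=(Ux,0)\ \text{ for }x\in\R^n,\qquad
 Jz=(0,z)\ \text{ whenever }Y^Tz=0 .
\]
Append $pn$ zero rows to $F$ and set $F(a)=JY_a$. Then $\sum_aF(a)=F(\mu)$, so
$F$ is linear on $\spn V$. Also $F(a)^TF(a)=G(a)$, and $F(a)^TF(a')=0$ for
different $a,a'\in A$.

By Lemma~\ref{lem:ext}, members of $V_0$ that are exclusive in $V$ are
exclusive in $V_0$. Finally, suppose $v\in V_0$ and $a\in A$ are exclusive.
Then $\ell(v)\ell(\mu)=0$ for all $\ell\in\cF(V_0)$. So $v\notin B$, and $v$
is exclusive with each member of $B$. This gives $F(v)^TF(\mu)=0$, hence
$F(v)^TJ=0$ and $F(v)^TF(a)=0$.
\end{proof}

For necessary conditions we pass to faces and vertex figures, as is done
in~\cite{FNT} for linear certificates. The second assertion below is the
argument of~\cite{GPT}.

\begin{lem}\label{lem:minor}
If $V$ is 2-exact, then every minor of $V$ is 2-exact, and $V$ is 2-level.
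\end{lem}

\begin{proof}
Deleting a redundant vector does not change which maps $G$ are positive
semidefinite. If $G\geq0$ on $V/v$, pull it back to $V$. A certificate then
has $F(v)=0$, so it descends to $V/v$. If $G\geq0$ on $V_E$, extend it
linearly to $\spn V$, and choose a functional $g$ that is zero on $V_E$ and
positive on the rest of $V$. For large $t$ we have $G+tgI\geq0$ on $V$, and a
certificate for this map restricts to one for $G$.

Let $\ell\geq0$ define a facet, and let $f$ be the first column of a
certificate for $\ell I$. Then $f$ vanishes on the facet, so $f=\ell z$ for a
constant vector $z$. Thus $\ell=\|z\|^2\ell^2$ on $V$, and $\ell$ takes only
one nonzero value there.
\end{proof}

The \emph{standard prism} is the configuration $\{a_j,\,a_j+d\mid j=1,2,3\}$,
where $a_1,a_2,a_3,d$ are linearly independent. The \emph{standard cube} is
the configuration of $[-1,1]^3$.

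\begin{thm}\label{thm:counter}
Neither the standard prism nor the standard cube is 2-exact.
\end{thm}

\begin{proof}
For the prism, let
\[
 x_j=\begin{bmatrix}\cosh j\\ \sinh j\end{bmatrix},\quad
 y_j=\begin{bmatrix}\sinh j\\ \cosh j\end{bmatrix},\quad
 D=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad z_j=Dx_j .
\]
Set $G(a_j)=y_jy_j^T$ and $G(d)=D$. Then $G(a_j+d)=x_jx_j^T$, so $G\geq0$ on
the prism. Suppose $F$ is a certificate. From $y_j^Tz_j=0$ we get
$F(a_j)z_j=0$, and therefore
\[
 \|F(d)z_j\|^2=\|F(a_j+d)z_j\|^2=(x_j^Tz_j)^2=1=z_j^TDz_j .
\]
A quadratic form in two variables is determined by its values at three
pairwise nonparallel vectors. Hence $F(d)^TF(d)=D$, which is impossible
because $D$ is indefinite.

For the cube, let
\[
 G(\delta)=2I+\sum_{j=1}^3\delta_jH_j,\qquad
 H_j=\begin{bmatrix}\cos(2\pi j/3)&\sin(2\pi j/3)\\
                    \sin(2\pi j/3)&-\cos(2\pi j/3)\end{bmatrix}.
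\]
Here $H_j^2=I$ and $H_1+H_2+H_3=0$. The vertices are $\pm(1,1,1)$, where
$G=2I$, and $\pm s_j$ with $s_j=2e_j-(1,1,1)$, where $G=2(I\pm H_j)\geq0$.
Suppose $F=F_0+\sum_j\delta_jF_j$ is a certificate, and put $K=F_1+F_2+F_3$.
Since $F$ and $G$ have the same kernel at each vertex,
\[
 \bigl(F_0\pm(2F_j-K)\bigr)(I\mp H_j)=0 .
\]
Subtracting these two equations gives $2F_j-K=F_0H_j$. Summing over $j$ gives
$K=0$, so $F=\frac12F_0G$. At $(1,1,1)$ we find $F_0^TF_0=2I$. Thus
$G=\frac12G^2$ at every vertex, which is false because $G(s_1)$ has the
eigenvalue 4.
\end{proof}

We also need to recognize these two configurations from their face lattices.
The next lemma is a variant of known classifications in low
dimension~\cite{GPT,GRT}.

\begin{lem}\label{lem:low}
Let $V$ be irredundant and 2-level.
\begin{enumerate}
\item[(a)] If $V$ has rank three, then it is a triangle, or a quadrilateral
 whose vectors in cyclic order satisfy $v_1+v_3=v_2+v_4$. This common sum is
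 its center.
\item[(b)] If $V$ has rank four, then all its facets are triangles, or it is a
 pyramid over a quadrilateral, or it is linearly isomorphic to the standard
 prism or the standard cube.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For a $k$-gon, the matrix $(\ell(v))$ has rank three and is circulant with
first row $(0,0,1,\dots,1)$. Its eigenvalues are $k-2$ and $-1-\zeta$, where
$\zeta^k=1$ and $\zeta\neq1$. At most one of them is zero, so $k\leq4$. For
$k=4$, each facet functional equals 1 on $v_1+v_3$ and on $v_2+v_4$.

(b) Suppose $\ell_0$ defines a quadrilateral facet $v_1v_2v_3v_4$, and let
$\ell_1,\dots,\ell_4$ define the adjacent facets. We record the values of
$\ell_1,\dots,\ell_4$ at a vector as a word, numbered so that
$v_1,v_2,v_3,v_4$ have the words $1100$, $0110$, $0011$, $1001$. Then
\[
 \ell_1+\ell_3-\ell_2-\ell_4=t\ell_0
\]
for some $t$, and after a cyclic relabeling $t\geq0$. Let $W$ be the set of
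members of $V$ with $\ell_0=1$. Evaluating on $W$ shows that $t\in\{0,1,2\}$.
Since $\ell_0,\dots,\ell_4$ span the dual space, a member of $W$ is determined
by its word. Each of $\ell_1,\dots,\ell_4$ vanishes somewhere on $W$.

If $t=2$, the only possible word in $W$ is $1010$, which contradicts the last
statement. If $t=1$, the possible words are $1000$, $0010$, $1110$ and $1011$.
The first two must occur, say at $u$ and $u'$. The last two belong to $u+v_2$
and $u+v_3$, which would be redundant. Since $u-u'=v_1-v_2=v_4-v_3$, we have
the standard prism.

If $t=0$, there is a vector $e\in\spn V$ with $\ell_0(e)=1$ and word $0000$.
The possible members of $W$ are $e$, the four vectors $e+v_j$, and
$e+v_1+v_3$. If $e\in W$, the others would be redundant, and $V$ is a pyramid.
Otherwise each edge of the quadrilateral has an end $v_j$ with $e+v_j\in W$.
By symmetry we may then assume $e+v_1,e+v_3\in W$, and so
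$e+v_1+v_3\notin W$. If $e+v_2\notin W$, then $\ell_1+\ell_4-\ell_0$ is
nonnegative on $V$ and vanishes at the independent vectors $v_2$, $e+v_1$,
$e+v_3$. It therefore defines a facet. But it equals 1 at $v_1$ and 2 at
$v_4$, although $V$ is 2-level. Hence $e+v_2\in W$, and likewise $e+v_4\in W$.
This is the standard cube.
\end{proof}

\section{Classification of exact polytopes}\label{sec:class}

We now show that the two methods of Section~\ref{sec:cert} decide every case.
Call an interval of a face lattice \emph{forbidden} if it is isomorphic to the
face lattice of a triangular prism or of a 3-cube. For a 2-level configuration
$V$, the \emph{toric ideal} $I(V)\subset\R[x_v:v\in V]$ is spanned by the
binomials $x^\alpha-x^\gamma$ with $\alpha-\gamma\in\Rel(V)$;
see~\cite{Stu}. It is a \emph{complete intersection} if it can be generated by
$\dim\Rel(V)$ elements.

\begin{thm}\label{thm:main}
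For a polytope $\Delta$ of positive dimension, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Delta$ is $n$-exact for every $n$.
\item[(ii)] $\Delta$ is $n$-exact for some $n\geq2$.
\item[(iii)] $\Delta$ is 2-level and its face lattice has no forbidden
 interval.
\item[(iv)] $\Delta$ is constructible.
\item[(v)] $\Delta$ is 2-level and its toric ideal is a complete
 intersection.
\end{enumerate}
\end{thm}

The proof rests on four lemmas. The first three lead from (iii) to (iv) by way
of a special basis of relations, which plays a role similar to that of the
mixed dominating matrices of Fischer and Shapiro~\cite{FS}.

Let $V$ be 2-level. The \emph{carrier} $E_\rho$ of a relation $\rho$ is the
smallest face containing its support. For a set $\cB$ of relations, $\cB_E$
denotes the members whose carrier lies in the face $E$.

\begin{defn}
A \emph{binary relation} is a relation $\rho=\one_A-\one_B$, where $A$ and $B$
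are disjoint and nonempty and $\mu_\rho=\sum A=\sum B$ is binary. An
\emph{adapted basis} is a set $\cB$ of binary relations such that $\cB_E$ is a
basis of $\Rel(V_E)$ for every face $E$, including $C$.
\end{defn}

Let $\beta(E)$ be the codimension in $\Rel(V_E)$ of the span of the relations
whose carrier is strictly smaller than $E$. We will use two observations.
\begin{enumerate}
\item[(O1)] If $\cB_{E'}$ is a basis of $\Rel(V_{E'})$ for every face
 $E'\subset E$, including $E$, then exactly $\beta(E)$ members of $\cB$ have
 carrier $E$.
\item[(O2)] If $V$ has an adapted basis and $\beta(E)>0$, then $V_E$ has a
 center, and this center is binary in $V$.
\end{enumerate}
The first is immediate. For the second, take a basis member $\rho$ with carrier
$E$. The vector $\mu_\rho$ is binary in $V$, hence in $V_E$, and lies in no
facet of $E$. So it is the center of $V_E$.

Given an adapted basis $\cB$ and $\ell\in\cF$, define a graph $\Gamma_\ell$ on
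the node set $N_\ell=\{v\in V\mid\ell(v)=1\}$. It has one arc for each
$\rho=\one_A-\one_B\in\cB$ with $\ell(\mu_\rho)=1$, joining the unique member
of $A\cap N_\ell$ to the unique member of $B\cap N_\ell$. The other members of
$\cB$ vanish on $N_\ell$. We ignore the orientation of arcs, and the signs of
the members of $\cB$ may be changed freely.

\begin{lem}\label{lem:tree}
If $V$ has an adapted basis $\cB$, then every $\Gamma_\ell$ is a tree, and
\begin{equation}\label{eqn:center}
 w=\sum_{v\in V}v-\sum_{\rho\in\cB}\mu_\rho
\end{equation}
is the center of $V$.
\end{lem}

\begin{proof}
Let $E$ be the facet defined by $\ell$. The arcs are the members of
$\cB\setminus\cB_E$, and their number is
\[
 (|V|-r)-\bigl(|V|-|N_\ell|-(r-1)\bigr)=|N_\ell|-1 .
\]
This gives $\ell(w)=1$. The restriction of an arc $\rho$ to $N_\ell$ is its
signed incidence vector. A cycle would therefore give a nontrivial combination
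of $\cB\setminus\cB_E$ that vanishes on $N_\ell$, and so lies in the span of
$\cB_E$. Since $\cB$ is independent there is no cycle, and $\Gamma_\ell$ is a
tree.
\end{proof}

\begin{lem}\label{lem:leaf}
A 2-level configuration with an adapted basis is constructible.
\end{lem}

\begin{proof}
We use induction on $|\cB|$. If $\cB$ is empty, $V$ is linearly independent.
Otherwise, among all components obtained by deleting one arc from one of the
trees, choose a component $T$ with the most nodes. Say it arises by deleting
$\rho=\one_A-\one_B$ from $\Gamma_\ell$, and that it contains the end of $\rho$
in $B$. We claim that all other members of $\cB$ vanish on $A$.

Suppose instead that $\sigma\in\cB\setminus\{\rho\}$ is nonzero at $a\in A$.
Choose $\ell'\in\cF$ with $\ell'(a)=1$. Then $\rho$ and $\sigma$ are both arcs
of $\Gamma_{\ell'}$ at $a$. Let $T'$ be the component of $\Gamma_{\ell'}-\rho$
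containing $a$, and put $g=\one_T+\one_{T'}$. Both $\one_T$ and $\one_{T'}$
are orthogonal to $\cB\setminus\{\rho\}$, and their inner products with $\rho$
are $-1$ and $1$. So $g$ is orthogonal to $\Rel(V)$ and defines a linear
functional. We have $g(\mu_\rho)=1$, and for any other $\tau\in\cB$ the value
$g(\mu_\tau)$ counts how many of $T,T'$ contain the arc $\tau$.
By~\eqref{eqn:center},
\[
 g(w)=|T|+|T'|-(|T|-1)-(|T'|-1)-1=1 .
\]
Since $g\geq0$ on $C$ and $g(w)=1$, it is a convex combination of facet
functionals. These are $0/1$ vectors on $V$ and $g$ is an integer vector, so
$g$ is itself a facet functional. Thus $T$ and $T'$ are disjoint, and
$\Gamma_g$ consists of these two trees joined by $\rho$. Deleting $\sigma$ from
$\Gamma_g$ leaves a component that contains $T$ and $a$. This contradicts the
choice of $T$ and proves the claim.

Let $V_0=V\setminus A$. By the claim, $\cB\setminus\{\rho\}$ is a basis of
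$\Rel(V_0)$. Lemma~\ref{lem:ext} shows that $V_0$ is 2-level, that $V$ is an
extension of it, and that the members of $\cB\setminus\{\rho\}$ are binary in
$V_0$. Every nonnegative functional on $V_0$ extends to one on $V$, so the
vectors in a face of $V_0$ are those of $V_0\cap V_E$ for some face $E$ of $C$.
A relation among them is a combination of $\cB_E$, and $\rho$ does not occur
in it because the relation vanishes on $A$. Hence $\cB\setminus\{\rho\}$ is an
adapted basis of $V_0$, and the induction hypothesis applies.
\end{proof}

The next lemma is the main step.

\begin{lem}\label{lem:key}
A 2-level configuration whose face lattice has no forbidden interval has an
adapted basis.
\end{lem}

\begin{proof}
We use induction on $|V|$, so every proper minor of $V$ has an adapted basis.
If $u$ is redundant, Lemma~\ref{lem:greedy} gives $u=\sum B$ with
$B\subset V\setminus\{u\}$. Every face containing $u$ contains $B$, so adding
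$\one_{\{u\}}-\one_B$ to an adapted basis of $V\setminus\{u\}$ gives one of
$V$. Assume from now on that $V$ is irredundant. For $r\leq2$ there are no
relations, and for $r=3$ the result follows from Lemma~\ref{lem:low}(a). Let
$r\geq4$.

Write $E\vee v$ for the smallest face containing $E$ and $v$. Dropping the
coordinate $v$ identifies $\Rel(V)$ with $\Rel(V/v)$, and a relation with
carrier $E$ becomes one with carrier $(E\vee v)/v$.

\medskip\noindent
\emph{Step 1. Any two edges of $C$ are joined by a sequence of edges in which
consecutive ones lie in a common triangular face.}
The graphs of a polytope and of its vertex figures are connected. So there is
a sequence in which consecutive edges lie in a common polygon, and hence in a
common face of rank four. By Lemma~\ref{lem:low}(b), such a face has only
triangular facets or is a pyramid over a quadrilateral. In both cases its
edges are joined through triangles. In particular, every edge of $C$ lies in a
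triangle.

\medskip\noindent
\emph{Step 2. $V$ has a center $w$.}
We propagate along triangles, as in Shephard's work on indecomposable
polytopes~\cite{She}. Each $V/v$ has a center by Lemma~\ref{lem:tree}, so
\[
 \Lambda_v=\{x\in\spn V\mid \ell(x)=1
   \text{ for all $\ell\in\cF$ with $\ell(v)=0$}\}
\]
is a line parallel to $v$. Let $uv$ be an edge, $x\in\Lambda_u$ and
$y\in\Lambda_v$. Every facet functional that vanishes on the edge vanishes at
$x-y$, so $x-y\in\spn\{u,v\}$. Therefore $\Lambda_u$ and $\Lambda_v$ meet in a
single point $w_{uv}$. If $uvz$ is a triangle, the differences
$w_{uv}-w_{vz}$, $w_{vz}-w_{zu}$, $w_{zu}-w_{uv}$ are multiples of the
independent vectors $v,z,u$. They add up to zero, so each is zero. By Step~1
all $w_{uv}$ equal one point $w$. It lies on every $\Lambda_v$, so it is the
center.

\medskip\noindent
\emph{Step 3. Choice of relations on the boundary.}
For each nonzero proper face $E$, choose an adapted basis of $V_E$ and keep its
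$\beta(E)$ members with carrier $E$. Let $\cB$ be the set of all relations
kept. By induction on the rank of $E$, the set $\cB_E$ spans $\Rel(V_E)$ for
each proper face $E$. It has $\sum_{E'\subset E}\beta(E')$ members, and this
number is $\dim\Rel(V_E)$ by (O1) applied to an adapted basis of $V_E$. So
$\cB_E$ is a basis for every proper face $E$. For $\rho\in\cB$ the vector
$\mu_\rho$ is the center of $V_{E_\rho}$. It remains to show that these
vectors are binary in $V$, that $\cB$ is independent, and that $\cB$ can be
completed.

\medskip\noindent
\emph{Step 4. Each $\mu_\rho$ with $\rho\in\cB$ is binary in $V$.}
Write $\mu=\mu_\rho$ and $E=E_\rho$. The values $\ell(\mu)$ are nonnegative
integers, and at least one is zero. Suppose $\mu$ is not binary, and take any
$\ell_0,\ell_1\in\cF$ with
\begin{equation}\label{eqn:pair}
 \ell_0(\mu)=0,\qquad \ell_1(\mu)\geq2 .
\end{equation}

We first show that no $v\in V$ has $\ell_0(v)=\ell_1(v)=0$. For such a $v$ the
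face $H=E\vee v$ is proper, since $\ell_0$ vanishes on it. By (O2) for $V_H$,
the vector $\mu$ is binary in $V_H$. Its image $\bar\mu$ is then binary in
$V_H/v$ and lies in no proper face of $H/v$, so it is the center of $V_H/v$.
The relation $\rho$ belongs to the basis $\cB_H$, but to no $\cB_{H'}$ with
$v\in H'\subsetneq H$. Hence $\beta(H/v)>0$ in $V/v$. By (O2) for $V/v$, the
vector $\bar\mu$ is binary in $V/v$. This contradicts $\ell_1(\mu)\geq2$,
because $\ell_1$ is a facet functional of $V/v$.

Thus $h=\ell_0+\ell_1$ is positive on $C\setminus\{0\}$. For $v\in V$ we have
$w-v\in C\setminus\{0\}$, so $0<h(v)<h(w)=2$. Therefore $\ell_0+\ell_1=1$ on
$V$. This holds for every pair satisfying~\eqref{eqn:pair}, so each member of
the pair determines the other, and there is only one pair. All other facet
functionals equal 1 at $\mu$, and so vanish at $d=\mu-w$. Also
$\ell_0(d)=-1$, and $t=\ell_1(d)$ is positive.

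Call an edge $uv$ \emph{crossing} if $\ell_0(u)=0$ and $\ell_0(v)=1$. Neither
$\ell_0$ nor $\ell_1$ vanishes on the whole of such an edge, so
$d\in\spn\{u,v\}$, and evaluating $\ell_0,\ell_1$ gives $d=tu-v$. A crossing
edge exists by connectivity. It lies in a triangle, which must have a second
crossing edge. These two edges give different expansions of $d$ in the three
independent vectors of the triangle, a contradiction.

\medskip\noindent
\emph{Step 5. $\cB$ is linearly independent.}
For $v\in V$ let $\cB^v=\{\rho\in\cB\mid E_\rho\vee v\neq C\}$, viewed as a set
of relations of $V/v$. For each proper face $H/v$, the members carried in it
are those of $\cB_H$, and they form a basis of its relations. So $\cB^v$ spans
the sum of the relation spaces of the proper faces of $V/v$, and by (O1) it has
$\sum\beta(H/v)$ members, the sum being over these faces. Both statements also
hold for the members with proper carrier of an adapted basis of $V/v$. Those
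are independent, and hence so is $\cB^v$.

Suppose $\cD\subset\cB$ is a minimal dependent set. Then
$|\cD|\leq|V|-r+1<|V|$. For each $v\in V$ there is some
$\rho\in\cD\setminus\cB^v$. No facet containing $v$ contains $\mu_\rho$, so
$\mu_\rho\in\Lambda_v$ by Step~4. Thus $w-\mu_\rho$ is a multiple of $v$, and it
is nonzero because $\mu_\rho$ lies in a proper face. No two members of $V$ are
parallel, so different $v$ give different $\rho$. Hence $|\cD|\geq|V|$, a
contradiction.

\medskip\noindent
\emph{Step 6. Completion of $\cB$.}
Fix $\ell\in\cF$ and let $N_\ell=\{v\in V\mid\ell(v)=1\}$. For $v\in N_\ell$
the vector $w-v$ is binary and $\ell(w-v)=0$. By Lemma~\ref{lem:greedy} there
is $A_v\subset V$ with $\sum A_v=w$ and $A_v\cap N_\ell=\{v\}$. Any relation
$\sigma$ satisfies $\sum_{v\in N_\ell}\sigma_v=0$, so
$\sum_{v\in N_\ell}\sigma_v\one_{A_v}$ is a combination of the relations
$\one_{A_u}-\one_{A_v}$. Subtracting it from $\sigma$ leaves a relation in the
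facet $\ell=0$, which lies in the span of $\cB$. We can therefore complete
$\cB$ to a basis of $\Rel(V)$ by relations of the form
$\one_{A_u}-\one_{A_v}$.

If $A_u$ and $A_v$ share a member $z$, choose $\ell'\in\cF$ with $\ell'(z)=1$.
Since $\ell'(w)=1$, all their other members lie in the facet $\ell'=0$, and
$\one_{A_u}-\one_{A_v}$ is already in the span of $\cB$. So each added relation
has $A_u\cap A_v=\emptyset$. It is binary with common sum $w$, and its carrier
is $C$. The completed basis is adapted.
\end{proof}

\begin{lem}\label{lem:toric}
If $V$ is constructible, then $I(V)$ is a complete intersection. If $V$ is
2-level and $I(V)$ is a complete intersection, then the face lattice of $V$ has
no forbidden interval.
\end{lem}

\begin{proof}
Write $x^A=\prod_{a\in A}x_a$, and let $V$ be an extension of $V_0$. Modulo
$x^A-x^B$, each monomial reduces to $x^\alpha y$, where $y$ is a monomial in
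the variables of $V_0$ and $\alpha\in\mathbb{Z}_{\geq0}^A$ has a zero entry. If
the exponents of $x^\alpha y$ and $x^{\alpha'}y'$ differ by a relation, then
$\alpha-\alpha'$ is a multiple of $\one_A$. So $\alpha=\alpha'$ and
$y-y'\in I(V_0)$. Hence $I(V_0)$ and $x^A-x^B$ generate $I(V)$, and the first
assertion follows by induction.

For the second, we check that the complete intersection property passes to
minors. Put $c=\dim\Rel(V)$. The ideal is homogeneous for the positive grading
$\deg x_v=\sum_{\ell\in\cF}\ell(v)$, so by the graded Nakayama lemma it is
generated by $c$ binomials. Their exponent differences generate all integer
relations. These span $\Rel(V)$, which is the kernel of the integer matrix
$(\ell(v))$. So the $c$ exponent differences are independent.

For a face $E$, setting $x_v=0$ for $v\notin E$ maps $I(V)$ onto $I(V_E)$. Each
generator is either annihilated or unchanged, and by independence at most
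$\dim\Rel(V_E)$ of them remain. For a quotient $V/v$, an integer relation lifts
to a relation of $V$ whose coordinate at $v$ is also an integer, as one sees by
applying $\ell\in\cF$ with $\ell(v)=1$. So setting $x_v=1$ maps $I(V)$ onto
$I(V/v)$, while $c$ is unchanged. If $u$ is redundant, write $u=\sum B$ with
$u\notin B$. The homogeneous binomial $x_u-x^B$ has a linear term, so it belongs
to a minimal homogeneous generating set. Substituting $x_u=x^B$ then gives
$c-1$ generators of $I(V\setminus\{u\})$.

The ideals of the standard prism and cube are homogeneous in the usual grading
and contain no linear forms. Their quadrilateral facets give three and six
linearly independent quadrics, whereas $c=2$ and $c=4$. So neither is a
complete intersection, and Lemma~\ref{lem:low}(b) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly (i) implies (ii). If (ii) holds, padding with zero rows and columns
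shows that $\Delta$ is 2-exact, and so it is 2-level by
Lemma~\ref{lem:minor}. By Lemma~\ref{lem:low}(b), a forbidden interval would
give a minor isomorphic to the standard prism or cube. This contradicts
Lemma~\ref{lem:minor} and Theorem~\ref{thm:counter}, so (iii) holds.
Lemmas~\ref{lem:key} and~\ref{lem:leaf} show that (iii) implies (iv), and
Theorem~\ref{thm:suff} shows that (iv) implies (i). By Lemma~\ref{lem:toric},
(iv) implies (v) and (v) implies (iii).
\end{proof}

The classification gives a sharp limit on the number of vertices.

\begin{cor}\label{cor:count}
Let $\Delta$ have dimension $m\geq1$ and at least $2m$ vertices. If $\Delta$ is
affinely isomorphic to the $\ell_1$ ball, then it is $n$-exact for every $n$.
Otherwise there is a $2\times2$ affine function that is positive definite on
$\Delta$ and has no quadratic certificate.
\end{cor}

\begin{proof}
Two vertices of an $\ell_1$ ball are exclusive exactly when they are antipodal.
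So the only extension of the ball that is a polytope is the ball of the next
dimension. In particular all these balls are constructible from a segment.

Suppose $\Delta$ is built from a $k$-dimensional simplex by $c$ extensions.
Then $k\geq1$ and $m\geq k+c$, and the number of vertices is $m+1+c\leq2m$.
Equality forces $k=1$, so $\Delta$ is an $\ell_1$ ball. In all other cases
Theorem~\ref{thm:main} gives a $2\times2$ function $G\geq0$ with no
certificate. The functions that have a certificate form a closed set, since $F$
may be taken to have $(m+1)n$ rows and~\eqref{eqn:cert} bounds its values at the
vertices. So $G+\varepsilon I$ has no certificate for small $\varepsilon>0$.
\end{proof}

\section{Examples}\label{sec:examples}

In this section \emph{exact} means $n$-exact for every $n$.

\subsection{Independent uncertainties}

Let $\Delta$ be a product of two polytopes of positive dimension. If
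$\dim\Delta\geq3$, one of its faces is the product of a polygon and a segment.
That face is a triangular prism, or a 3-cube, or is not 2-level. So the
parallelogram is the only exact product. Theorem~\ref{thm:CL} therefore
extends to no other polytope in which two groups of parameters vary
independently.

\subsection{Low dimensions}

The exact polygons are the triangles and parallelograms. In dimension three the
exact polytopes are, up to affine isomorphism, the tetrahedron, the square
pyramid and the regular octahedron. In dimension four there are six, listed
below by a basis of the affine relations among their vertices. For comparison,
there are 19 polytopes of this dimension that are 1-exact~\cite{Boh}.
\[
\begin{tabular}{l|c|l}
 polytope & vertices & relations\\ \hline
 simplex & 5 & none\\
 twofold pyramid over a square & 6 & $v_1+v_2=v_3+v_4$\\
 $3\times3$ doubly stochastic matrices & 6 & $v_1+v_2+v_3=v_4+v_5+v_6$\\
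 pyramid over an octahedron & 7 & $v_1+v_2=v_3+v_4=v_5+v_6$\\
 two squares sharing a vertex & 7 & $v_1+v_2=v_3+v_4$, \ $v_1+v_5=v_6+v_7$\\
 $\ell_1$ ball & 8 & $v_1+v_2=v_3+v_4=v_5+v_6=v_7+v_8$
\end{tabular}
\]
The list comes from the construction. The second and third rows extend a
tetrahedron and a triangle. The next two extend a square pyramid, along a
diagonal of the base or along an edge at the apex. The last extends the
octahedron.

It is not enough to exclude prisms and cubes as faces. The bipyramid
\[
 \{\delta\in\R^4\mid |\delta_i|+|\delta_4|\leq1\text{ for }i=1,2,3\}
\]
is 2-level, and all its facets are square pyramids, which are exact. But its
vertex figure at $e_4$ is a cube, so it is not exact.

\section{Conclusions}

For matrices of size at least two, quadratic certificates are exact on a
polytope precisely when it is built from a simplex by extensions. On these
polytopes a certificate can be written down with matrix square roots and
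isometries. On any other polytope, either a scalar facet inequality has no
certificate, or one of two explicit $2\times2$ examples lifts to a
counterexample. The square of Chen and Lall attains the largest possible
number of vertices, $2m$, and in higher dimensions only the $\ell_1$ ball does
so. The corresponding classification for sums of squares of degree four or more
is not addressed here.

\end{document}
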